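\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand\Eq[1]{Eq.~(\ref{#1})}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An optimal error bar for Shannon entropy and mutual information at any support size}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The error bars attached to plug-in estimates of Shannon entropy rest on asymptotic formulas that presuppose a well-sampled distribution. We show that this assumption can be dropped. From a single set of $N$ independent observations we construct an estimator of the standard deviation of the plug-in entropy whose root-mean-square error is $O(\ln N/N)$, uniformly over all distributions on any finite or countable support. The support need not be known, and no estimator attains a better rate. The same holds for conditional entropy and mutual information and, up to a power of $\ln N$, for every signed sum of entropies. The delta method and the jackknife can instead err by order $N^{-1/2}$. We then determine the minimax risk of estimating the asymptotic variance parameter, or varentropy, on $M$ states: it is of order $M^2/N^2+\ln^4 M/N$. The asymptotic variance thus requires more data than the entropy itself, whereas the actual variance can be estimated regardless of $M$.
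\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Shannon entropy~\cite{Shannon} and the quantities built from it, such as mutual information, are usually measured by inserting observed frequencies into their definitions. Often only one data set is available, and its size $N$ is no larger than the number $M$ of accessible states~\cite{Paninski}. The experimenter must then infer from that one data set how much the result would change if the measurement were repeated.

For independent observations drawn from a fixed distribution $\{s_i\}$ of entropy $H$ on finitely many states, the variance of the plug-in estimator $\widehat H$ is asymptotic to $\Lambda_0/N$, provided that the variance parameter $\Lambda_0=\sum_i s_i(H+\ln s_i)^2$ is positive~\cite{Basharin,Harris}. Roulston~\cite{Roulston} derived an error bar by propagation of errors. Ricci, Perinelli and Castelluzzo~\cite{Ricci} improved on it with the plug-in estimator $\widehat{\Lambda_0}$, whose asymptotic law they found. They noted that assessing the reliability of $\widehat{\Lambda_0}$ involves further unknown parameters, and they turned to the maximum of $\Lambda_0$ at given $M$ (see also Ref.~\cite{ReebWolf}). The normal approximation with variance $\Lambda_0/N$ is also known for growing or infinite supports, now with convergence rates, under conditions that leave fewer than about $\sqrt N$ relevant states~\cite{Paninski,YuMiao}. For arbitrary distributions one has the bound $O(\ln^2N/N)$ on the variance~\cite{Antos}, which does not adapt to the data. To our knowledge, no estimator of the variance has been shown to work for all distributions.

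In the first part of this work we give such an estimator. If $\sigma$ is the exact standard deviation of the plug-in entropy, conditional entropy or mutual information, an explicit statistic $\widehat\sigma$ satisfies
\begin{equation}
\label{eq:headline}
\E(\widehat\sigma-\sigma)^2\leqslant C\,\frac{\ln^2N}{N^2}
\end{equation}
for every $N\geqslant2$ and every distribution, with $C$ an absolute constant. Since no unknown parameter appears on the right, the circularity noted in Ref.~\cite{Ricci} disappears. The relative error tends to zero as soon as $\sigma\gg\ln N/N$, and the rate is optimal. With a higher power of $\ln N$, the bound extends to any signed sum of entropies.

The construction combines two known ideas. One is the alternating series of iterated jackknives~\cite{Houdre,BousquetHoudre}, which refines the Efron--Stein inequality~\cite{EfronStein}. The other is the Euler summation used in predicting the number of unseen species~\cite{GoodToulmin,EfronThisted,OSW}. The main new ingredient is an inequality, valid sample by sample, that bounds the high-order terms of the series by the low-order ones. It holds even when the entropies in the sum nearly cancel, as they may in mutual information.

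In the second part we determine the minimax risk of estimating $\Lambda_0$. A sample size linear in $M$ turns out to be necessary, although order $M/\ln M$ suffices for $H$~\cite{Valiant,WuYang,Jiao}.

Section~\ref{sec:estimator} defines the estimator, and Sec.~\ref{sec:analysis} proves \Eq{eq:headline} (Theorem~\ref{thm:upper}). The matching lower bound is derived in Sec.~\ref{sec:lower} (Theorem~\ref{thm:lower}). Section~\ref{sec:Lambda} deals with $\Lambda_0$ (Theorem~\ref{thm:Lambda}). Earlier estimators are examined in Sec.~\ref{sec:comparison}, and Sec.~\ref{sec:conclusions} discusses the scope of the results.

\section{Iterated jackknife estimator of the variance}
\label{sec:estimator}
\subsection{Plug-in estimators of information measures}
Let $X_1,\dots,X_N$, with $N\geqslant2$, be independent observations from a distribution $\{s_i\}$ on a finite or countable set of states. An observable corresponds to a partition of the states into cells. For a cell $A$, let $s_A$ be its probability and $n_A$ its number of visits. Given partitions $\mathcal P_1,\dots,\mathcal P_r$, not necessarily distinct, and signs $c_a=\pm1$, we consider
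\begin{equation*}
\widehat F=\sum_{a=1}^r c_a\widehat H_a\,,\qquad
\widehat H_a=-\sum_{A\in\mathcal P_a}\frac{n_A}N\ln\frac{n_A}N\,,\qquad
\sigma^2=\Var\widehat F\,.
\end{equation*}
Entropy has $r=1$, conditional entropy $r=2$, mutual information $\widehat H_Y+\widehat H_Z-\widehat H_{YZ}$ has $r=3$, and conditional mutual information $r=4$. We set
\begin{equation}
\label{eq:beta}
\beta\equiv\begin{cases}1&\text{if $r\leqslant2$ or $\widehat F$ is a mutual information,}\\ r-1&\text{otherwise.}\end{cases}
\end{equation}
We write $L\equiv\ln N$. The letters $C$ and $c$ denote positive constants that depend on $r$ only and may change from line to line.

It is convenient to work with $\phi(n)\equiv n\ln n$, where $\phi(0)=0$, and with
\begin{equation*}
T\equiv\sum_{a=1}^r c_a\sum_{A\in\mathcal P_a}\phi(n_A)\,,\qquad S\equiv\Var T\,.
\end{equation*}
Since $\widehat F=L\sum_ac_a-T/N$, one has $S=N^2\sigma^2$.

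We will use the Efron--Stein inequality~\cite{EfronStein,BLM} in the following form. If $G$ is a bounded function of the sample and each $G^{(m)}$ is a bounded function that does not depend on $X_m$, then
\begin{equation}
\label{eq:ES}
\Var G\leqslant\sum_{m=1}^N\E\big(G-G^{(m)}\big)^2\,.
\end{equation}

\subsection{The estimator $\widehat\sigma$}
For a set $J$ of indices, a superscript $(J)$ marks a statistic recomputed after deleting the observations $X_m$ with $m\in J$. For a nonempty set $I\subseteq\{1,\dots,N\}$ we define the iterated difference
\begin{equation*}
D_I\equiv\sum_{J\subseteq I}(-1)^{|J|}\,T^{(J)}\,.
\end{equation*}
We abbreviate $\{m\}$ to $m$. The definition gives
\begin{equation}
\label{eq:deletion}
D_I^{(m)}=D_I-D_{I\cup m}\qquad(m\notin I)\,.
\end{equation}
Because $0\leqslant\phi(n)-\phi(n-1)\leqslant1+\ln n$, one has $|D_m|\leqslant CL$, and \Eq{eq:ES} yields $S\leqslant CNL^2$. A cell contributes to $D_I$ only if it contains all the observations indexed by $I$. For $|I|=k\geqslant2$, therefore,
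\begin{equation}
\label{eq:DI}
D_I=(-1)^k\sum_{a}c_a\sum_{A\in\mathcal P_a}\mathbf 1[X_m\in A\ \ \forall m\in I]\;g_k(n_A)\,,\qquad
g_k(n)\equiv\sum_{j=0}^k(-1)^{k-j}\binom kj\phi(n-j)\,.
\end{equation}

Let $\overline D$ be the average of $D_1,\dots,D_N$, and let
\begin{equation*}
Q_1\equiv\sum_{m=1}^N\big(D_m-\overline D\big)^2\,,\qquad Q_k\equiv\sum_{|I|=k}D_I^2\quad(k\geqslant2)\,.
\end{equation*}
The usual jackknife estimate of $\sigma^2$ is $Q_1/[N(N-1)]$. The estimator studied here is
\begin{equation}
\label{eq:estimator}
\widehat S\equiv\sum_{k=1}^{\kappa}(-1)^{k-1}w_k\,Q_k\,,\qquad
\widehat\sigma\equiv\frac1N\sqrt{\max(\widehat S,0)}\,,
\end{equation}
where
\begin{equation*}
\kappa\equiv2\lceil\log_2N\rceil\,,\qquad w_k\equiv2^{-\kappa}\sum_{j=k}^\kappa\binom\kappa j\in[0,1]\,.
\end{equation*}

The analysis uses only one property of the numbers $g_k(n)$, which is proved in Appendix~\ref{app:g}: for $2\leqslant k\leqslant n$,
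\begin{equation}
\label{eq:g}
\psi_k(n)\leqslant g_k(n)\leqslant2k\,\psi_k(n)\,,\qquad \psi_k(n)\equiv\left[n\binom{n-2}{k-2}\right]^{-1}.
\end{equation}
The reciprocals of a row of Pascal's triangle add up to at most 3, so that $\sum_k\psi_k(n)\leqslant3/n$. Moreover, $(n/k)^{k-2}\leqslant\binom{n-2}{k-2}\leqslant n^{k-2}$. Equation~(\ref{eq:g}) thus implies
\begin{gather}
\binom{n-1}{k-1}g_k(n)\leqslant4\,,\label{eq:g1}\\
\binom nk g_k(n)^2\leqslant8n\,\psi_k(n)\,,\qquad\sum_{k=2}^n\binom nkg_k(n)^2\leqslant24\,,\label{eq:g2}\\
n^{1-k}\leqslant g_k(n)\leqslant2(k/n)^{k-1}\,.\label{eq:g3}
\end{gather}

\subsection{Practical considerations about $\widehat\sigma$}
Evaluating \Eq{eq:estimator} requires neither resampling nor an enumeration of subsets. By \Eq{eq:DI}, for $k\geqslant2$,
\begin{equation*}
Q_k=\sum_{a,a'}c_ac_{a'}\sum_{A\in\mathcal P_a}\sum_{A'\in\mathcal P_{a'}}\binom{n_{A\cap A'}}k\,g_k(n_A)\,g_k(n_{A'})\,,
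\end{equation*}
where only pairs of cells with $n_{A\cap A'}\geqslant k$ contribute. Over all $k$, these sums contain at most $r^2N$ terms. The numbers $g_k(n)$ are best tabulated from the positive integral in \Eq{eq:gIntegral}.

For a single entropy with counts $n_i$, the estimator is the jackknife with a correction for each state visited at least twice:
\begin{equation}
\label{eq:single}
\widehat S=Q_1-\sum_i\rho(n_i)\,,\qquad\rho(n)\equiv\sum_{k=2}^{\min(n,\kappa)}(-1)^kw_k\binom nkg_k(n)^2\,,\qquad|\rho(n)|\leqslant24\,.
\end{equation}
For a fixed distribution on $M$ states, $Q_1/N\to\Lambda_0$ almost surely and the correction is at most $24M$ in modulus. The classical error bar is therefore recovered in the well-sampled limit.

\section{Statistical properties of the estimator}
\label{sec:analysis}
The goal of this section is to bound the bias and the variance of $\widehat S$ in terms of $S$ and $N$ alone.

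\subsection{Expected value of the statistics $Q_k$}
Let $\E_m$ denote the average over $X_m$ with the other observations fixed. The $\E_m$ are commuting orthogonal projections for the norm $\|G\|^2=\E G^2$. The Hoeffding decomposition~\cite{Hoeffding,EfronStein} writes $T$ as the sum of the orthogonal terms $T_J=\prod_{m\in J}(1-\E_m)\prod_{m\notin J}\E_mT$. Let $V_l\equiv\sum_{|J|=l}\|T_J\|^2$ and $\Pi_I\equiv\prod_{m\in I}(1-\E_m)$. Since $\Pi_IT=\sum_{J\supseteq I}T_J$, one has
\begin{equation}
\label{eq:W}
S=\sum_{l=1}^NV_l\,,\qquad W_k\equiv\sum_{|I|=k}\|\Pi_IT\|^2=\sum_{l=1}^N\binom lkV_l\,.
\end{equation}
We now show that $\E Q_k$ is close to $W_k$. Both vanish for $k>N$.

Let $2\leqslant k\leqslant N$ and $I=\{1,\dots,k\}$. The projection $\Pi_I$ annihilates $T^{(J)}$ for every nonempty $J\subseteq I$, so that $\Pi_ID_I=\Pi_IT$. Commuting projections satisfy $1-\Pi_I\leqslant\sum_{m\in I}\E_m$. By symmetry,
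\begin{equation*}
0\leqslant\E Q_k-W_k=\binom Nk\|(1-\Pi_I)D_I\|^2\leqslant k\binom Nk\|\E_1D_I\|^2\,.
\end{equation*}
Let $n'_A$ count the visits to $A$ among $X_{k+1},\dots,X_N$. By \Eq{eq:DI},
\begin{equation*}
\E_1D_I=(-1)^k\sum_ac_a\sum_{A\in\mathcal P_a}s_A\,\mathbf 1[X_2,\dots,X_k\in A]\;g_k(k+n'_A)\,.
\end{equation*}
At most one cell of each partition contributes. The Cauchy--Schwarz inequality then gives
\begin{equation}
\label{eq:eps}
\binom Nk\|\E_1D_I\|^2\leqslant r\sum_a\sum_{A\in\mathcal P_a}s_A^{k+1}\binom Nk\E g_k(k+n'_A)^2
=r\sum_a\sum_{A\in\mathcal P_a}s_A\E\left[\binom{n_A}kg_k(n_A)^2\right]\equiv\varepsilon_k\,,
\end{equation}
where the bracket is zero if $n_A<k$. Hence, by \Eq{eq:g2},
\begin{equation}
\label{eq:EQk}
0\leqslant\E Q_k-W_k\leqslant k\,\varepsilon_k\quad(k\geqslant2)\,,\qquad\sum_{k\geqslant2}\varepsilon_k\leqslant24r^2\,.
\end{equation}

For $k=1$ one has $\E Q_1=N\Var D_1-N\Var\overline D$ and $W_1=N\Var D_1-N\Var(\E_1D_1)$. Equations~(\ref{eq:ES}), (\ref{eq:deletion}) and (\ref{eq:eps}) give
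\begin{equation*}
N\Var(\E_1D_1)\leqslant N(N-1)\|\E_1D_{\{1,2\}}\|^2\leqslant2\varepsilon_2\,.
\end{equation*}
Deleting $X_m$ changes $\sum_lD_l$ by $D_m+\sum_{l\neq m}D_{\{l,m\}}$, whose modulus is at most $CL+4r$ by \Eq{eq:g1}. Equation~(\ref{eq:ES}) thus gives $N\Var\overline D\leqslant CL^2$, and
\begin{equation}
\label{eq:EQ1}
-CL^2\leqslant\E Q_1-W_1\leqslant C\,.
\end{equation}

\subsection{Control of the high orders by the low ones}
\label{sec:pathwise}
The entropies in $\widehat F$ may cancel, so that $S$ can be much smaller than the variance contributed by each of them. Bounding the $Q_k$ one partition at a time is then too crude. We prove instead that, with $k_0\equiv2\beta+2$ and $\Omega\equiv\sum_{k=2}^{\beta+1}Q_k$, every sample satisfies
\begin{equation}
\label{eq:pathwise}
Q_k\leqslant Ck^{2\beta}\,\Omega\quad(k\geqslant k_0)\,,\qquad\qquad\sum_{k=k_0}^{\kappa+1}Q_k\leqslant C\kappa^{2\beta-1}\,\Omega\,.
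\end{equation}

For $k\geqslant2$ let $q_k(m)\equiv\sum_{|I|=k,\,I\ni m}D_I^2$, so that $\sum_mq_k(m)=kQ_k$. Fix the sample and the index $m$. For each $a$, let $B_a$ be the set of indices $l$ such that $X_l$ and $X_m$ lie in the same cell of $\mathcal P_a$. We merge equal sets by adding their signs, and we discard any set that has coefficient zero or equals $\{m\}$. This leaves a family $\mathcal B$ of at most $r$ distinct sets, with nonzero integer coefficients $b_B$ such that $\sum_B|b_B|\leqslant r$. For $I\ni m$ and $|I|=k\geqslant2$, \Eq{eq:DI} becomes
\begin{equation}
\label{eq:local}
D_I=(-1)^k\sum_{B\in\mathcal B,\;B\supseteq I}b_B\,g_k(|B|)\,.
\end{equation}
If $\mathcal B$ is empty, all the $q_k(m)$ vanish. Otherwise, let $n_*\geqslant2$ be the smallest size of a member of $\mathcal B$.

\emph{Lower bound on the low orders.} Let $\theta\equiv4r(\beta+1)$. At most $r-1$ members of $\mathcal B$ are larger than $n_*$. Hence, for some $u\in\{n_*,\theta n_*,\dots,\theta^{r-1}n_*\}$, no member has its size in $(u,\theta u]$. We call a member small if its size is at most $u$, and we let $B$ be a largest small member.

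There is a set $I$ with $m\in I\subseteq B$ and $2\leqslant|I|\leqslant\beta+1$ that is contained in no other small member. To build it, take $m$ together with one index of $B\setminus B'$ for each other small member $B'$. If there is no such member, take $m$ and any second index of $B$. This gives $|I|\leqslant\max(2,r)$, which settles every case in \Eq{eq:beta} except mutual information. In that case the original sets are $B_1$, $B_2$ and $B_1\cap B_2$, with signs $+,+,-$. If $B_1$ and $B_2$ are nested, at most one set survives the merging. If they are not, one index of $B_1\setminus B_2$ suffices when $B=B_1$, and symmetrically when $B=B_2$, while $B=B_1\cap B_2$ occurs only if there is no other small member. Thus $|I|=2$ can be achieved.

Let $k=|I|$. By \Eq{eq:g3}, the term of $B$ in \Eq{eq:local} has modulus at least $u^{1-k}$. The other terms come from sets larger than $\theta u$, and their moduli add up to at most $2r[k/(\theta u)]^{k-1}\leqslant u^{1-k}/2$. Hence $|D_I|\geqslant u^{-\beta}/2$, and
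\begin{equation}
\label{eq:low}
\sum_{k=2}^{\beta+1}q_k(m)\geqslant c\,n_*^{-2\beta}\,.
\end{equation}

\emph{Upper bound on the high orders.} A member of $\mathcal B$ of size $n$ contains $\frac kn\binom nk$ sets $I\ni m$ of size $k$. Equations~(\ref{eq:local}) and (\ref{eq:g2}) and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:high}
\frac{q_k(m)}k\leqslant8r\sum_{B\in\mathcal B,\;|B|\geqslant k}|b_B|\,\psi_k(|B|)\,.
\end{equation}
Moreover,
\begin{equation}
\label{eq:psi}
\psi_k(n)\leqslant k^{2\beta}n^{-2\beta}\quad(k_0\leqslant k\leqslant n)\,,\qquad\qquad
\sum_{k=k_0}^{\min(n,\kappa+1)}\psi_k(n)\leqslant C\kappa^{2\beta-1}n^{-2\beta}\,.
\end{equation}
The first bound follows from $\binom{n-2}{k-2}\geqslant(n/k)^{k-2}$. If $n\leqslant2\kappa+2$, the second follows from $\sum_k\psi_k(n)\leqslant3/n$. If $n>2\kappa+2$, the sum has fewer than $n$ terms, each with $2\beta\leqslant k-2\leqslant(n-2)/2$ and hence with $\binom{n-2}{k-2}\geqslant\binom{n-2}{2\beta}\geqslant(n/k_0)^{2\beta}$.

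We insert \Eq{eq:psi} into \Eq{eq:high} and use $|B|\geqslant n_*$. Bounding $n_*^{-2\beta}$ by means of \Eq{eq:low} and summing over $m$ proves \Eq{eq:pathwise}.

\subsection{Decay of the Hoeffding components}
By Eqs.~(\ref{eq:EQk}) and (\ref{eq:pathwise}), for $k\geqslant k_0$,
\begin{equation*}
W_k\leqslant\E Q_k\leqslant Ck^{2\beta}\Big(1+\sum_{j=2}^{\beta+1}W_j\Big)\,.
\end{equation*}
We multiply by $2^{-k}$, sum over $k\geqslant k_0$, and add the terms $2^{-k}W_k$ with $k<k_0$. Equation~(\ref{eq:W}) then gives
\begin{equation*}
\sum_{l=1}^N\left[(3/2)^l-1\right]V_l=\sum_{k\geqslant1}2^{-k}W_k\leqslant C+C\sum_{l=1}^Nl^{k_0}V_l\,.
\end{equation*}
There is a constant $C'$ such that $Cl^{k_0}+1\leqslant\frac12(3/2)^l+C'$ for all $l$. The sums are finite, so the exponential part can be absorbed in the left-hand side:
\begin{equation}
\label{eq:decay}
\sum_{l=1}^N(3/2)^l\,V_l\leqslant C(S+1)\,.
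\end{equation}
In particular, $W_k\leqslant C(S+1)$ for $k<k_0$. By Eqs.~(\ref{eq:EQk}) and (\ref{eq:EQ1}) the same holds for $\E Q_k$. Together with the second part of \Eq{eq:pathwise} and with $\kappa\leqslant CL$, this yields
\begin{equation}
\label{eq:moments}
\E Q_1\leqslant C(S+1)\,,\qquad\sum_{k=2}^{\kappa+1}\E Q_k\leqslant CL^{2\beta-1}(S+1)\,.
\end{equation}

\subsection{Bias of $\widehat S$}
It is shown in Appendix~\ref{app:Euler} that, for every $l\geqslant1$,
\begin{equation}
\label{eq:Euler}
\left|1-\sum_{k=1}^\kappa(-1)^{k-1}w_k\binom lk\right|\leqslant2^{(l-\kappa)/2}\,.
\end{equation}
The right-hand side is at most $(3/2)^l/N$. By Eqs.~(\ref{eq:W}) and (\ref{eq:decay}),
\begin{equation*}
\left|S-\sum_{k=1}^\kappa(-1)^{k-1}w_kW_k\right|\leqslant\frac{C(S+1)}N\leqslant CL^2\,.
\end{equation*}
By Eqs.~(\ref{eq:EQk}) and (\ref{eq:EQ1}), replacing each $W_k$ with $\E Q_k$ changes the sum by at most $CL^2+24r^2\kappa$. Therefore
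\begin{equation}
\label{eq:bias}
\big|\E\widehat S-S\big|\leqslant CL^2\,.
\end{equation}

\subsection{Variance of $\widehat S$}
We apply \Eq{eq:ES}, with $\widehat S^{(m)}$ computed from the sample without $X_m$ but with the same weights $w_k$. Let $x_m\equiv D_m-\overline D$, and let $x_I\equiv D_I$ for $|I|\geqslant2$. Then $Q_k=\sum_{|I|=k}x_I^2$ for all $k\geqslant1$. Upon defining
\begin{equation*}
y_k(m)\equiv\sum_{|I|=k,\;I\not\ni m}x_I\,D_{I\cup m}\,,
\end{equation*}
\Eq{eq:deletion} gives
\begin{align}
Q_1-Q_1^{(m)}&=x_m^2-q_2(m)+2y_1(m)+\frac1{N-1}\Big(x_m+\sum_{l\neq m}D_{\{l,m\}}\Big)^2\,,\label{eq:dQ1}\\
Q_k-Q_k^{(m)}&=q_k(m)-q_{k+1}(m)+2y_k(m)\qquad(k\geqslant2)\,.\label{eq:dQk}
\end{align}

For fixed $k\geqslant1$, consider the matrix with entries $|D_{I\cup m}|$, whose rows are the indices $m$ and whose columns are the sets $I$ of size $k$; the entry is zero if $m\in I$. Each partition contributes at most $\binom{n-1}kg_{k+1}(n)$ to a row sum and at most $(n-k)g_{k+1}(n)$ to a column sum, where $n>k$ is the count of the relevant cell. Since $n-k\leqslant\binom{n-1}k$, \Eq{eq:g1} bounds all row and column sums by $4r$. The Cauchy--Schwarz inequality gives $y_k(m)^2\leqslant4r\sum_{I\not\ni m}x_I^2|D_{I\cup m}|$, so that
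\begin{equation}
\label{eq:y}
\sum_my_k(m)^2\leqslant16r^2Q_k\,.
\end{equation}
Next, Eqs.~(\ref{eq:DI}) and (\ref{eq:g2}) give $\sum_{k\geqslant2}q_k(m)\leqslant24r^2$, so that
\begin{equation}
\label{eq:q}
\sum_m\Big[\sum_{k=2}^{\kappa+1}q_k(m)\Big]^2\leqslant24r^2(\kappa+1)\sum_{k=2}^{\kappa+1}Q_k\,.
\end{equation}
Finally, $|x_m|\leqslant CL$ gives $\sum_mx_m^4\leqslant CL^2Q_1$, and the last term of \Eq{eq:dQ1} is at most $2x_m^2+C/N$.

By Eqs.~(\ref{eq:dQ1}) and (\ref{eq:dQk}),
\begin{equation*}
\big|\widehat S-\widehat S^{(m)}\big|\leqslant3x_m^2+2\sum_{k=2}^{\kappa+1}q_k(m)+2\sum_{k=1}^\kappa|y_k(m)|+\frac CN\,.
\end{equation*}
We square, use $(\sum_k|y_k|)^2\leqslant\kappa\sum_ky_k^2$, and sum over $m$ by means of Eqs.~(\ref{eq:y}) and (\ref{eq:q}):
\begin{equation*}
\sum_m\big(\widehat S-\widehat S^{(m)}\big)^2\leqslant C\Big(L^2Q_1+L\sum_{k=2}^{\kappa+1}Q_k+1\Big)\,.
\end{equation*}
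Equations~(\ref{eq:ES}) and (\ref{eq:moments}) now yield
\begin{equation}
\label{eq:variance}
\Var\widehat S\leqslant CL^{2\beta}(S+1)\,.
\end{equation}

\subsection{Accuracy of the error bar}
By Eqs.~(\ref{eq:bias}) and (\ref{eq:variance}), $\E(\widehat S-S)^2\leqslant CL^{2\beta}(S+L^{2\beta})$. The quantity $N^2(\widehat\sigma-\sigma)^2$ is bounded both by $(\widehat S-S)^2/S$ and by $|\widehat S-S|$. We use the first bound if $S\geqslant L^{2\beta}$ and the second otherwise. In either case the expected value is at most $CL^{2\beta}$. This completes the proof of the main result.

\begin{theorem}
\label{thm:upper}
Let $\widehat F$ be a signed sum of $r$ plug-in entropies of $N\geqslant2$ independent observations from any distribution on a finite or countable set, and let $\sigma^2=S/N^2$ be its variance. The estimator in \Eq{eq:estimator} satisfies
\begin{equation*}
\big|\E\widehat S-S\big|\leqslant C\ln^2N\,,\qquad
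\Var\widehat S\leqslant C(S+1)\ln^{2\beta}N\,,\qquad
\E(\widehat\sigma-\sigma)^2\leqslant C\,\frac{\ln^{2\beta}N}{N^2}\,,
\end{equation*}
where $C$ depends on $r$ only and $\beta$ is given by \Eq{eq:beta}. In particular, $\beta=1$ for entropy, conditional entropy and mutual information.
\end{theorem}

The theorem also covers entropies with the Miller--Madow correction~\cite{Miller}, in which $1/(2N)$ is added for each visited cell but one. Up to a constant, this replaces $\phi(n)$ with $\phi(n)-1/2$ for $n\geqslant1$. The bound $|D_m|\leqslant CL$ persists, $g_n(n)$ increases by $1/2$, and the other $g_k(n)$ are unchanged. By Appendix~\ref{app:g}, the new $g_n(n)$ is at most $2\ln2+1/2<2$. Equation~(\ref{eq:g}), and with it the whole proof, remains valid.

\section{Optimality of the rate}
\label{sec:lower}
We now show that no estimator $\widetilde\sigma$ improves on the rate $\ln N/N$. It suffices to consider entropy, which is a special case of both conditional entropy and mutual information. We use the family that contains the maximizers of $\Lambda_0$~\cite{Ricci,ReebWolf}: one outlier state has probability $1-p$, and the other $M-1$ states share the probability $p$ equally.

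\subsection{Fixed support size}
Let $M=2$. For $p=0$ one has $\sigma=0$. For $p=1/N$, the second state is never visited with probability at least $1/4$, and then $\widehat H=0$. It is visited exactly once with probability at least $1/e$, and then $\widehat H\geqslant L/N$. The standard deviation $\sigma_1$ at $p=1/N$ thus satisfies $\sigma_1^2\geqslant L^2/(4eN^2)$.

Let $z$ be the value of $\widetilde\sigma$ on the sample that contains the outlier only. Under one of the two distributions, the mean-square error is at least $\max[z^2,(z-\sigma_1)^2/4]\geqslant\sigma_1^2/9$.

\subsection{Prescribed size of the variance}
The same obstruction is present far from deterministic distributions. Fix $t$ with $1\leqslant t\leqslant\sqrt N/17$, and let $p=x^2/N$ with $t\leqslant x\leqslant12t$, so that $p\leqslant1/2$. As $M\to\infty$ at fixed $N$, the probability that a state other than the outlier is visited twice tends to zero. Hence $N\sigma$ tends to the standard deviation $\tau(x)$ of $\phi(K)$, where $K$ is binomial with parameters $N$ and $1-p$.

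The increments of $\phi$ on $\{0,\dots,N\}$ lie in $[0,1+L]$, which gives $\tau(x)\leqslant2xL$. Conversely, let $K'$ be binomial with parameters $N-1$ and $1-p$. Then $\E[1/(K'+1)]\leqslant2/N$, and the Cauchy--Schwarz and Jensen inequalities give
\begin{equation*}
\tau(x)\geqslant\frac{\Cov[\phi(K),K]}{\sqrt{\Var K}}=\sqrt{Np(1-p)}\,\E[\phi(K'+1)-\phi(K')]
\geqslant\frac x{\sqrt2}\E\ln(K'+1)\geqslant\frac x{\sqrt2}\ln\frac N2\geqslant\frac{xL}3\,.
\end{equation*}
Therefore $\tau(12t)-\tau(t)\geqslant2tL$. We divide $[t,12t]$ into at most $23t$ intervals of length at most $1/2$. Across one of them, say $[x_0,x_1]$, the function $\tau$ increases by at least $2L/23$. For large $M$, the values of $\sigma$ at the corresponding $p_0$ and $p_1$ differ by at least $\Delta=L/(12N)$, and both lie between $tL/(4N)$ and $25tL/N$.

The Kullback--Leibler divergence between the two laws of the sample is at most
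\begin{equation*}
N\frac{(p_1-p_0)^2}{p_0(1-p_0)}\leqslant\frac{2(x_1^2-x_0^2)^2}{x_0^2}<4\,.
\end{equation*}
By the two-point bound (Ref.~\cite{Tsybakov}, Theorem~2.2), every test between two laws at divergence $d$ errs with probability at least $e^{-d}/4$ under one of them. The mean-square error of $\widetilde\sigma$ is thus at least $e^{-4}\Delta^2/16$ under one of the two distributions. We have proved the following.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that, for $N\geqslant2$, every estimator $\widetilde\sigma$ of the standard deviation $\sigma$ of $\widehat H$ satisfies
\begin{equation*}
\sup\E(\widetilde\sigma-\sigma)^2\geqslant c\,\frac{\ln^2N}{N^2}\,.
\end{equation*}
The supremum may be taken over the distributions on $M$ states, for any $M\geqslant2$. It may also be taken over the finitely supported distributions with $t/4\leqslant N\sigma/\ln N\leqslant25t$, for any $t\in[1,\sqrt N/17]$.
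\end{theorem}

By Theorems~\ref{thm:upper} and \ref{thm:lower}, the minimax risk has the same order for two states as for infinitely many.

\section{Minimax estimation of the variance parameter $\Lambda_0$}
\label{sec:Lambda}
Let $R_H(M,N)$ and $R_\Lambda(M,N)$ be the minimax mean-square errors for estimating $H$ and $\Lambda_0$ from $N$ observations of a distribution on $M$ states. We write $\asymp$ for equality up to absolute constant factors. Wu and Yang (Ref.~\cite{WuYang}, Theorem~1; see also Ref.~\cite{Jiao}) proved that there is an absolute constant $C_0$ such that
\begin{equation}
\label{eq:WY}
R_H(M,N)\asymp\left(\frac M{N\ln M}\right)^2+\frac{\ln^2M}N\qquad\text{if }N\geqslant C_0\frac M{\ln M}\,.
\end{equation}
Our goal is to find $R_\Lambda$ in the same range, for $M\geqslant4$.

\subsection{Lower bound}
An equal mixture of two distributions $\mathbf s$ and $\mathbf s'$ with disjoint supports has the variance parameter
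\begin{equation*}
\tfrac12\Lambda_0(\mathbf s)+\tfrac12\Lambda_0(\mathbf s')+\tfrac14\left[H(\mathbf s)-H(\mathbf s')\right]^2\,,
\end{equation*}
by the law of total variance. Let $\mathbf s$ be an unknown distribution on $M'=\lfloor M/2\rfloor$ states. Let $\Lambda'$ be the parameter of its mixture with a single new state, and $\Lambda''$ that of its mixture with the uniform distribution on $M'$ new states. Then
\begin{equation*}
H(\mathbf s)=\frac{2(\Lambda'-\Lambda'')}{\ln M'}+\frac{\ln M'}2\,.
\end{equation*}
A sample of size $N$ from either mixture can be simulated from a sample of size $N$ from $\mathbf s$, and averaging over the auxiliary randomness does not increase a mean-square error. By the triangle inequality, $R_H(M',N)\leqslant16R_\Lambda(M,N)/\ln^2M'$. Since $M'/\ln M'\leqslant M/\ln M$, \Eq{eq:WY} applies and gives
\begin{equation*}
R_\Lambda(M,N)\geqslant c\left(\frac{M^2}{N^2}+\frac{\ln^4M}N\right).
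\end{equation*}

\subsection{Upper bound}
We use the sums $\zeta_j\equiv\sum_is_i(1-s_i)^j$ and their unbiased estimators, in the manner of Zhang and Grabchak~\cite{ZhangGrabchak}. Let $L_0\equiv\min(L,3\ln M)$, $\eta_j\equiv\sum_{1\leqslant i<j}1/i$, and $\alpha_j\equiv2(\eta_j-L_0)/j$. The power series of $\ln s$ and $\ln^2s$ in $1-s$ give
\begin{equation}
\label{eq:LambdaSplit}
\Lambda_0=G+2L_0H-H^2\,,\qquad G\equiv\sum_{j\geqslant1}\alpha_j\zeta_j\,.
\end{equation}
For $j<N$, let $U_j$ be the number of states visited exactly once in a subsample of size $j+1$. Let $\widehat\zeta_j$ be the average of $U_j/(j+1)$ over all such subsamples, so that $\E\widehat\zeta_j=\zeta_j$. We estimate $G$ by $\widehat G\equiv\sum_{1\leqslant j<N}\alpha_j\widehat\zeta_j$.

Since $\ln j\leqslant\eta_j\leqslant1+\ln j$, one has $|\alpha_j|\leqslant2(1+L-L_0)/N$ for $j\geqslant N$. Also, $\sum_j\zeta_j\leqslant M$. The bias of $\widehat G$ is thus at most $2M/N$ if $N\leqslant M^3$, and at most $2(1+L)N^{-2/3}\leqslant CN^{-1/2}$ otherwise.

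The variable $U_j$ is the number of states visited at least once minus the number visited at least twice. Multinomial counts are negatively associated~\cite{JoagDev}, so each of these two numbers is a sum of nonpositively correlated indicators. Its variance is therefore at most its mean, and $\Var U_j\leqslant4\min(j+1,M)$. Averaging over subsamples of size $j+1$ multiplies the variance by at most $(j+1)/N$~\cite{Hoeffding}. Hence $\Var\widehat\zeta_j\leqslant(4/N)\min(1,M/j)$, and
\begin{equation*}
\sqrt{\Var\widehat G}\leqslant\frac4{\sqrt N}\sum_{j\geqslant1}\frac{1+\ln j+3\ln M}j\min\Big(1,\sqrt{M/j}\Big)\leqslant C\,\frac{\ln^2M}{\sqrt N}\,.
\end{equation*}

Finally, we replace $H$ in \Eq{eq:LambdaSplit} with an estimator that attains \Eq{eq:WY}, truncated to $[0,\ln M]$. On this interval the function $2L_0H-H^2$ has Lipschitz constant at most $6\ln M$. The resulting estimator of $\Lambda_0$ has a root-mean-square error of at most $C(M/N+\ln^2M/\sqrt N)$, which matches the lower bound.

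\begin{theorem}
\label{thm:Lambda}
For $M\geqslant4$ and $N\geqslant C_0M/\ln M$,
\begin{equation*}
R_\Lambda(M,N)\asymp\frac{M^2}{N^2}+\frac{\ln^4M}N\,.
\end{equation*}
\end{theorem}

Since $R_\Lambda$ does not increase with $N$, it follows that, as $M\to\infty$, the parameter $\Lambda_0$ can be estimated with uniformly vanishing error if and only if $N/M\to\infty$.

\section{Comparison with earlier estimators}
\label{sec:comparison}
A simple example shows that the correction in \Eq{eq:single} is needed. Consider the uniform distribution on $M$ states, for which $\Lambda_0=0$, and let $N\to\infty$ with $N/M\to\lambda$, where $\lambda>0$ is small and fixed. Let $Y$ be a Poisson variable of mean $\lambda$. The fraction of observations whose state is visited $j+1$ times converges in probability to $\Pr(Y=j)$. The number of visits to the state of a given observation has bounded moments, so empirical averages of polynomially bounded functions of it converge as well. Hence, in probability,
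\begin{align*}
\widehat{\Lambda_0}&\to\Var\ln(1+Y)=\lambda\ln^22+O(\lambda^2)\,,\\
Q_1/N&\to\Var[\phi(Y+1)-\phi(Y)]=4\lambda\ln^22+O(\lambda^2)\,.
\end{align*}
Roulston's estimator~\cite{Roulston} differs from $\widehat{\Lambda_0}$ by a factor $1-n_i/N$ in each term, so it has the same limit.

Asymptotically, $N\lambda e^{-\lambda}/2$ states are visited exactly twice, and $\rho(2)\to4\ln^22$. The states visited more often number $O(\lambda^2)N$. Since $(\widehat S-S)/N\to0$ in probability by Theorem~\ref{thm:upper}, \Eq{eq:single} gives
\begin{equation*}
N\sigma^2=2\lambda\ln^22+O(\lambda^2)+o(1)\,.
\end{equation*}
The estimators of Refs.~\cite{Ricci,Roulston} thus return about half the true variance, and the jackknife about twice the true variance. Each of them misses $\sigma$ by an amount of order $N^{-1/2}$, while the error of $\widehat\sigma$ is $O(\ln N/N)$.

\section{Conclusions}
\label{sec:conclusions}
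For independent observations, the standard deviation of a plug-in entropy, conditional entropy or mutual information can be estimated from the data at the optimal rate $\ln N/N$, with no knowledge of the support. No such guarantee is possible for the asymptotic parameter $\Lambda_0$. Theorem~\ref{thm:upper} and the inequalities of Chebyshev and Markov also give a finite-sample statement: for all $z,\epsilon>0$,
\begin{equation*}
\Pr\left[\,\big|\widehat F-\E\widehat F\big|>z\left(\widehat\sigma+\frac{C\ln^\beta N}{N\sqrt\epsilon}\right)\right]\leqslant\frac1{z^2}+\epsilon\,.
\end{equation*}
Likewise, $\widehat\sigma$ can replace $\sigma$ in any limit theorem for $(\widehat F-\E\widehat F)/\sigma$, provided that $N\sigma/\ln^\beta N\to\infty$.

The error bar describes the fluctuations of $\widehat F$ around its mean. The bias of $\widehat F$ is a separate matter, and it cannot be controlled without assumptions on the distribution~\cite{Antos}. We have not optimized the constants, and we do not know the best power of the logarithm in the cases with $\beta>1$. The extension to correlated time series remains open.

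\appendix
\section{Proof of the bounds on $g_k(n)$}
\label{app:g}
Since $\phi''(x)=1/x$, for $n\geqslant2$ one has
\begin{equation*}
g_2(n)=\int_0^1\!\!\int_0^1\frac{dx\,dy}{n-2+x+y}=\int_0^\infty e^{-(n-2)t}\left(\frac{1-e^{-t}}t\right)^2dt\,.
\end{equation*}
The substitution $u=1-e^{-t}$ and the recursion $g_{k+1}(n)=g_k(n-1)-g_k(n)$ give, for $2\leqslant k\leqslant n$,
\begin{equation}
\label{eq:gIntegral}
g_k(n)=\int_0^1u^{k-2}(1-u)^{n-k}\,\nu(u)\,du\,,\qquad
\nu(u)\equiv\frac{u^2}{(1-u)\ln^2(1-u)}=\left[\frac{\sinh(t/2)}{t/2}\right]^2.
\end{equation}
The two forms of $\nu$ show that $1\leqslant\nu(u)\leqslant1/(1-u)$. Evaluating the resulting beta integrals yields
\begin{equation*}
\frac1{n-1}\leqslant\binom{n-2}{k-2}g_k(n)\leqslant\frac1{n-k}\,,
\end{equation*}
where the upper bound requires $k<n$. In that case $n\leqslant2k(n-k)$, and \Eq{eq:g} follows. For $k=n$, \Eq{eq:gIntegral} gives $g_n(n)\leqslant g_2(2)=2\ln2<2=2n\,\psi_n(n)$.

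\section{Proof of the bound on the Euler weights}
\label{app:Euler}
Let $b\equiv l-1$. The definition of $w_k$ and the identity $\sum_{k=0}^j(-1)^k\binom lk=(-1)^j\binom bj$ give
\begin{equation*}
1-\sum_{k=1}^\kappa(-1)^{k-1}w_k\binom lk=2^{-\kappa}\sum_{j=0}^\kappa(-1)^j\binom\kappa j\binom bj\,.
\end{equation*}
The last sum is the coefficient of $z^b$ in $(1-z)^\kappa(1+z)^b$. For $b=0$ it equals 1. For $b\geqslant1$, consider the circle $|z|^2=b/\kappa$, on which $|1-z|^2+|1+z|^2=2(\kappa+b)/\kappa$. The inequality between arithmetic and geometric means gives
\begin{equation*}
\left(\frac{|1-z|^2}\kappa\right)^\kappa\left(\frac{|1+z|^2}b\right)^b\leqslant\left(\frac2\kappa\right)^{\kappa+b},
\end{equation*}
that is, $|1-z|^\kappa|1+z|^b\leqslant2^{(\kappa+b)/2}|z|^b$. By Cauchy's estimate the coefficient has modulus at most $2^{(\kappa+b)/2}$, which proves \Eq{eq:Euler}.

\end{document}
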